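\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\PN}{\mathbb{P}_N}
\newcommand{\LN}{\mathcal{L}_N}
\newcommand{\dN}{\mathfrak{d}_N}
\newcommand{\eN}{\varepsilon_N}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{Fewer nodes than unknowns: The quadrature threshold of a spectral method for the Allen--Cahn equation on spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The spectral scheme of Wu and Yuan for the Allen--Cahn equation on $\Sp^{d-1}$ evolves a polynomial of degree $N$ and samples the reaction term at $m$ quadrature nodes. Both quadrature exactness and the Marcinkiewicz--Zygmund inequality force $m\gtrsim N^{d-1}$. We ask how many nodes the evolution really needs, and what it computes when it has too few. For $d=3,4,5$ we characterize all sequences of positive rules for which the scheme converges uniformly: the rules must converge weakly and satisfy a condition of Kato type. On $\Sp^2$ such rules exist exactly when $m/\log N\to\infty$, and on $\Sp^3$ and $\Sp^4$ exactly when $m/N^{d-3}\to\infty$. Random nodes attain these thresholds. At the threshold, the scheme can dissipate energy and asymptotically respect the maximum bound at the nodes while converging to a different equation, whose potential is a Moreau envelope of the double well. Finally, on $\Sp^2$, with diffusion coefficient $\nu^2$ and time step $\tau<1$, the least number of nodes for which the pure phases are linearly stable is asymptotic to $4\log N/((1-\tau)\nu^2)$.
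\end{abstract}

\noindent\textbf{Keywords:} spectral method, hyperinterpolation, under-integration, Allen--Cahn, Kato condition, effective dimension, Moreau envelope

\section{Introduction}

A spectral method for a semi-linear equation has two spatial resolutions: the degree of the trial space, and the number of points at which the nonlinearity is evaluated. The second is customarily tied to the first. In this paper we determine how far the two can be separated for the Allen--Cahn equation
\begin{equation}\label{AC}
u_t=\nu^2\Delta u-f(u),\qquad f=F',\qquad F(u)=\tfrac14(u^2-1)^2,
\end{equation}
on the unit sphere $\Sp^{d-1}\subset\mathbb R^d$ with surface measure $\omega$.

Let $\PN$ be the space of spherical polynomials of degree at most $N$, and $G_N$ its reproducing kernel. We identify a quadrature rule with distinct nodes $x_1,\dots,x_m$ and weights $w_j>0$ with the measure $\mu$ that has mass $w_j$ at $x_j$. Sloan's hyperinterpolation operator \cite{Sloan} is $\LN g=\sum_jw_jg(x_j)G_N(\cdot,x_j)$. Wu and Yuan \cite{WY} proposed the evolution
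\begin{equation}\label{scheme}
\frac{u^{n+1}-u^n}{\tau}=\nu^2\Delta u^{n+1}-\LN f(u^n),\qquad u^n\in\PN.
\end{equation}
They proved $L^\infty$ stability and an effective maximum principle in the sense of Li \cite{Li}. In place of exactness they assumed the Marcinkiewicz--Zygmund (MZ) inequality
\begin{equation}\label{MZ}
\Big|\int\chi^2\dd\mu-\int\chi^2\dd\omega\Big|\le\eta\int\chi^2\dd\omega\qquad\forall\chi\in\PN,
\end{equation}
with $\eta=O(N^{-\gamma})$ for some $\gamma>(d-1)/2$.

\subsection{Motivations}

\noindent\textbf{Motivation I: Fewer nodes than unknowns.}
One aim of \cite{WY} is to work with limited samples. Yet \eqref{MZ} with $\eta<1$ implies $m\ge\dim\PN\asymp N^{d-1}$, just as exactness of degree $2N$ does. The same restriction is present in the approximation theory of An and Wu \cite{AW} and in the sharp aliasing estimates for integral equations in \cite{Wu2}. The closest work that dispenses with \eqref{MZ} is Wu's \cite{Wu1}. It treats the quadrature error as a spectral multiplier applied to $\mu-\omega$, a viewpoint we also use. It concerns the approximation of a given function, and its stability theorem requires $N$ to be at most a multiple of the inverse mesh norm, so that again $m\gtrsim N^{d-1}$.

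However, \eqref{scheme} is well defined for every $m$, since its mass and stiffness matrices are exact. We therefore ask for the least number of nodes with which it converges.

\medskip\noindent\textbf{Motivation II: Conditions that are also necessary.}
The analysis of quadrature in Galerkin methods, from classical work such as \cite{HSV} to \cite{WY}, mostly provides sufficient conditions. We look for the exact condition that should replace \eqref{MZ}, and for a quantity that bounds the error from both sides.

\medskip\noindent\textbf{Motivation III: What too few nodes compute.}
Phase-field computations are commonly checked by monitoring the maximum bound and the energy. We ask whether these checks detect a shortage of nodes and, if they do not, which equation is being solved.

\subsection{Main results}

Throughout, $d\in\{3,4,5\}$ and $0<\nu\le1$. Let $\lambda_\ell=\ell(\ell+d-2)$ be the eigenvalues of $-\Delta$, with multiplicities $Z(d,\ell)$. The role of $\dim\PN$ is taken over by the \emph{effective dimension}
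\begin{equation}\label{effdim}
\dN:=\sum_{\ell=0}^N\frac{Z(d,\ell)}{1+\nu^2\lambda_\ell}\sim
\begin{cases}2\nu^{-2}\log N,&d=3,\\ \nu^{-2}N,&d=4,\\ \tfrac16\nu^{-2}N^2,&d=5,\end{cases}
\qquad N\to\infty.
\end{equation}
Traces of this kind are familiar from kernel methods; see \cite{Bach}. The role of $\eta$ is taken over by the \emph{potential discrepancy}
\begin{equation}\label{delta}
\delta_N:=\big\|(1-\nu^2\Delta)^{-1}(\LN1-1)\big\|_\infty,
\end{equation}
which involves the hyperinterpolant of a single function. Our answers are as follows.
\begin{enumerate}
\item The scheme converges uniformly if and only if $\delta_N\to0$. This holds if and only if the rules converge weakly to $\omega$ and satisfy the non-concentration condition \eqref{kato} (Theorem \ref{thm:char}). The underlying upper and lower error bounds have constants independent of $\tau$ and $\nu$.
\item Convergent rules exist if and only if $m/\dN\to\infty$, and independent uniform nodes suffice (Corollary \ref{cor:count}). On $\Sp^2$ the requirement $m\gtrsim N^2$ thus drops to $m/\log N\to\infty$. Theorem \ref{thm:rate} gives the price in accuracy.
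\item If $\dN/m\to\kappa\in(0,\frac12)$ and $\tau\to0$, then with separated, equidistributed nodes the scheme converges to the solution of
\begin{equation}\label{limit}
U_t=\nu^2\Delta U-F_\kappa'(U),\qquad F_\kappa(U):=\min_{V\in\mathbb R}\Big\{F(V)+\frac{(U-V)^2}{2\kappa}\Big\}.
\end{equation}
It does so while passing both checks of Motivation III (Theorem \ref{thm:limit}).
\item On $\Sp^2$, the least number of nodes for which $u=\pm1$ are linearly stable is asymptotic to $2\dN/(1-\tau)$ (Theorem \ref{thm:constant}).
\end{enumerate}

A change of the lower-order term at a critical capacity is well known in homogenization. It goes back to the ``strange term'' of Cioranescu and Murat \cite{CM}; see \cite{FHT,CCF} for linear point interactions and \cite{DGS} for nonlinear reactions on small particles. Our proof of \eqref{limit} is guided by this analogy, with each node acting as a particle of radius $1/N$. Those results do not apply directly, because here the particles are created by a sharp spectral cutoff, whose kernel is neither positive nor localized. Condition \eqref{kato} is modelled on the Kato class of potentials \cite{AS}.

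\begin{remark}[Starting values]\label{rem:start}
As in the mixed scheme of \cite{WY}, we separate the choice of $u^0$ from the evolution. We only require $u^0\in\PN$ to converge uniformly to the initial datum $u_0$. The choice $u^0=\LN u_0$ is unsuitable when $m\ll N^{d-1}$: the test function in Lemma \ref{lem:caps} gives $\|\LN1\|_\infty\ge cN^{d-1}\max_jw_j$. No further samples are needed, though. If the rules converge weakly, then $e^{s\Delta}\LN u_0\to e^{s\Delta}u_0$ uniformly for each $s>0$. Hence $u^0=e^{s_N\Delta}\LN u_0$ is admissible when $s_N\to0$ slowly enough.
\end{remark}

\subsection{Outline}

Section \ref{sec:pre} collects kernel estimates. Section \ref{sec:stab} proves stability and two-sided error bounds in terms of $\delta_N$. Section \ref{sec:count} characterizes the convergent rules and counts their nodes. Section \ref{sec:crit} treats the threshold, and Section \ref{sec:end} summarizes the results and their limits.

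\section{Preliminaries}\label{sec:pre}

We write $q=d-1$ and $D=\nu^2\Delta$, and set
\[
t_*:=(\nu N)^{-2},\qquad \beta_N:=\nu^{-2}N^{(d-6)/2},\qquad \eN:=\delta_N+\beta_N.
\]
Note that $t_*N^{1/2}\le\beta_N$. The symbol $\|\cdot\|$ denotes the uniform norm and the induced operator norm. The closed cap of radius $r$ about $x$ is $B(x,r)$, and $\theta=\dist(x,y)$ is the geodesic distance. Unless stated otherwise, $c,C>0$ depend only on $d$. We identify $\omega$ with the function $1$. Every rule satisfies
\begin{equation}\label{adjoint}
\int(\LN g)\chi\dd\omega=\int g\chi\dd\mu\qquad\forall\chi\in\PN.
\end{equation}

\subsection{The heat semigroup}

Let $H_t=e^{tD}$, with kernel $h_t$. With $r=\nu\sqrt t$, the Li--Yau estimates \cite{LY} give
\begin{equation}\label{gauss}
c\,r^{-q}\mathbf 1_{\theta\le r}\le h_t(x,y)\le C(1+r^{-q})e^{-c\theta^2/r^2},\qquad \int|\nabla_xh_t(x,y)|\dd\omega(y)\le \frac Cr.
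\end{equation}
Since $h_t$ depends only on $\theta$, we have $|\nabla_yh_{t+s}(x,y)|=|\nabla_xh_{t+s}(x,y)|\le\int|\nabla_xh_t(x,z)|h_s(z,y)\dd\omega(z)$. Thus, for functions $g$, integrable vector fields $X$ and $s\ge0$,
\begin{equation}\label{smooth}
\nu\|\nabla H_tg\|\le Ct^{-1/2}\|g\|,\qquad \nu\|H_{t+s}\dv X\|\le Ct^{-1/2}\big\|H_s|X|\big\|,\qquad \|DH_t\|\le C/t.
\end{equation}
Applying the first bound to $g=H_tg-\int_0^tH_sDg\dd s$ and optimizing in $t$ gives
\begin{equation}\label{landau}
\nu^2\|\nabla g\|^2\le C\|g\|\,\|Dg\|.
\end{equation}

Let $\gamma_k(t)=t^{k-1}e^{-t/\tau}/((k-1)!\,\tau^k)$ for $k\ge1$. For $\Lambda\ge0$ and $s\ge2\tau$,
\begin{equation}\label{gamma}
(1+\tau\Lambda-\tau D)^{-k}=\int_0^\infty\gamma_k(t)e^{-\Lambda t}H_t\dd t,\qquad \sum_{k\ge1}\tau\gamma_k(t)=1,\qquad\sum_{k\tau\le s}\tau\gamma_k(t)\le4e^{-t/s}.
\end{equation}
For the last inequality, multiply the $k$th term by $4(1-\tau/s)^{k-1}\ge1$ and then sum over all $k$. With $Q=(1+\tau\Lambda-\tau D)^{-1}$, it follows that
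\begin{equation}\label{duhamel}
\Big\|\tau\sum_{k=1}^nQ^ky^{n-k}\Big\|\le\int_0^\infty e^{-\Lambda t}\max_{k<n}\|H_ty^k\|\dd t,
\end{equation}
and likewise with $\nabla$ or $D$ applied inside the norms on both sides. We put $R=(1-\tau D)^{-1}$, so that $\|R\|=1$.

\subsection{Spherical harmonics and truncated kernels}

For $L\ge1$ define
\[
\Gamma_L(x,y):=L^q(1+L\theta)^{-(q+1)/2}+L^{q-1}\big(1+L(\pi-\theta)\big)^{-(q-1)/2}.
\]
The kernel $G_\ell$ equals $c_\ell P_\ell^{(q/2,q/2-1)}(\cos\theta)$ with $c_\ell\asymp(\ell+1)^{q/2}$. The standard bounds for Jacobi polynomials \cite[(4.5.3) and Theorem 7.32.2]{Szego} give $|G_\ell|\le C\Gamma_{\max\{\ell,1\}}$. As $\Gamma_L$ increases and $L^{-q}\Gamma_L$ decreases with $L$,
\begin{equation}\label{dirichlet}
|G_\ell|\le C\max\{1,\ell/N\}^q\,\Gamma_N\qquad(\ell\ge0).
\end{equation}
Let $h_t^N$ be the part of $h_t$ of degree at most $N$. Then $H_t\LN g(x)=\int h_t^N(x,y)g(y)\dd\mu(y)$.

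\begin{lemma}\label{lem:trunc}
For all $t>0$, $\ |h_t^N-\mathbf 1_{t\ge t_*}h_t|\le Ce^{-t/t_*}\Gamma_N$.
\end{lemma}
\begin{proof}
Let $b_\ell=e^{-t\nu^2\lambda_\ell}$. The kernel $h_t^N=\sum_{\ell<N}(b_\ell-b_{\ell+1})G_\ell+b_NG_N$ is a convex combination of $G_0,\dots,G_N$. This settles $t<t_*$. For $t\ge t_*$, write $h_t-h_t^N=\sum_{\ell>N}(b_\ell-b_{\ell+1})(G_\ell-G_N)$ and group the terms with $2^kN<\ell\le2^{k+1}N$. By \eqref{dirichlet} and $\lambda_\ell\ge\ell^2$, the sum is bounded by $C\Gamma_N\sum_{k\ge0}2^{kq}e^{-4^kt/t_*}\le Ce^{-t/t_*}\Gamma_N$.
\end{proof}

\begin{lemma}\label{lem:gibbs}
Let $\mu'$ be a positive measure with $\mu'(B(\pm x,r))\le Ar^q+br^{q-2}$ for all $r\ge1/N$. Then
\[
t_*\int\Gamma_N(x,y)\dd\mu'(y)\le C(A\beta_N+\nu^{-2}b).
\]
\end{lemma}
\begin{proof}
We have $\Gamma_N(x,y)\le CN^q\sum_\pm(1+N\dist(\pm x,y))^{-(q+1)/2}$. Decomposing into dyadic annuli bounds the integral by
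\[
C\sum_{1\le2^k\le2\pi N}\big(A2^{k(q-1)/2}+bN^22^{k(q-5)/2}\big)\le C\big(AN^{(q-1)/2}+bN^2\big).
\]
The last step uses $q\le4$.
\end{proof}

\subsection{Geometric properties of quadrature rules}

Put
\[
\phi:=(1-D)^{-1}(\LN1-1),\qquad\Phi_1:=\int_{t_*}^\infty e^{-t}(H_t\mu-1)\dd t,\qquad\mathcal G:=\sup_x\int\Gamma_N(x,y)\dd\mu(y),
\]
so that $\delta_N=\|\phi\|$. Since $\phi=\int_0^\infty e^{-t}(H_t\LN1-1)\dd t$, Lemma \ref{lem:trunc} gives, for every rule,
\begin{equation}\label{compare}
\|H_t\LN g-\mathbf 1_{t\ge t_*}H_t(g\mu)\|\le Ce^{-t/t_*}\mathcal G\|g\|,\qquad\|\phi-\Phi_1\|\le t_*+Ct_*\mathcal G.
\end{equation}
Because the weights are positive, $\delta_N$ controls the mass of caps, and hence $\mathcal G$.

\begin{lemma}\label{lem:caps}
For $r\ge1/N$, $\ \mu(B(x,r))\le C\big((1+\delta_N)r^q+\nu^2\delta_Nr^{q-2}\big)$. If $\beta_N\le1$, then $t_*\mathcal G\le C\eN$.
\end{lemma}
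\begin{proof}
Let $\ell=\lfloor1/(2r)\rfloor$ and $\chi=G_\ell(x,\cdot)/G_\ell(x,x)$. Then $\chi(x)=\|\chi\|=1$, so Bernstein's inequality gives $\chi\ge\frac12$ on $B(x,r)$. Also $\chi^2\in\PN$, $\|\chi\|_{L^2}^2=1/G_\ell(x,x)\le Cr^q$ and $\|\Delta(\chi^2)\|_{L^1}\le4\lambda_\ell\|\chi\|_{L^2}^2$. By \eqref{adjoint},
\[
\tfrac14\mu(B(x,r))\le\int\chi^2\big(1+(1-D)\phi\big)\dd\omega\le(1+\delta_N+4\nu^2\lambda_\ell\delta_N)\|\chi\|_{L^2}^2.
\]
Since $\lambda_\ell\le Cr^{-2}$, the first claim follows. Lemma \ref{lem:gibbs} gives the second.
\end{proof}

The stability of the scheme will be governed by
\[
K(\Lambda):=\sup_x\int_0^\infty e^{-\Lambda t}\int|h_t^N(x,y)|\dd\mu(y)\dd t.
\]

\begin{lemma}\label{lem:pot}
Let $\beta_N\le1$ and $\Phi:=(1-D)^{-1}(\mu-1)\in L^1$. Then:
\begin{enumerate}
\item[(i)] $\|H_t\mu\|\le C(1+\eN+\eN/t)$ for $t\ge t_*$;
\item[(ii)] $\|H_{t_*}|\Phi|\|\le C\eN$;
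\item[(iii)] for $\Lambda\ge1$, both $\|\int_{t_*}^\infty e^{-\Lambda t}H_t\mu\dd t\|$ and $K(\Lambda)$ are at most $1/\Lambda+C\eN$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), combine $H_t\LN1=1+(1-D)H_t\phi$ with \eqref{smooth}, \eqref{compare} and Lemma \ref{lem:caps}.

By \eqref{compare}, $\|\Phi_1\|\le C\eN$. Moreover $|\Phi-\Phi_1|\le t_*+\int_0^{t_*}H_t\mu\dd t$. Applying $H_{t_*}$ and using (i) gives (ii).

For (iii), note that
\[
\int_{t_*}^\infty e^{-\Lambda t}(H_t\mu-1)\dd t=e^{-\Lambda t_*}\big[1-(\Lambda-1)(\Lambda-D)^{-1}\big]H_{t_*}\Phi.
\]
The operator in brackets has norm at most $2$, so (ii) gives the first bound. The bound on $K(\Lambda)$ then follows from Lemmas \ref{lem:trunc} and \ref{lem:caps}.
\end{proof}

We call a family of node sets \emph{separated} if $\dist(x_i,x_j)\ge c'm^{-1/q}$ for $i\ne j$, with $c'>0$ independent of $m$. By \cite{BRV}, for all $L\ge1$ and $m\ge CL^q$ there are separated spherical $L$-designs with $m$ points. With equal weights $w_j=|\Sp^{d-1}|/m$, separated nodes satisfy
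\begin{equation}\label{frostman}
\mu(B(x,r))\le C'(r^{q-1}+1/m)\qquad\text{for all $x$ and $r$},
\end{equation}
with $C'$ independent of $m$, by a volume count. So do random nodes.

\begin{lemma}\label{lem:random}
For independent uniform nodes with equal weights, \eqref{frostman} holds with $C'=C'(d)$ with probability tending to one as $m\to\infty$.
\end{lemma}
\begin{proof}
By monotonicity in $r$, it suffices to treat dyadic $r\le1$ with $mr^{q-1}\ge1$. Choose $Cr^{-q}$ caps of radius $2r$ so that every cap of radius $r$ lies in one of them. The number of nodes in each is binomial with mean at most $C_1mr^q$. Let $A=\max\{e^2C_1,q+1\}$. By Chernoff's bound, this number exceeds $Amr^{q-1}$ with probability at most $(eC_1r/A)^{Amr^{q-1}}\le r^{q+1}e^{-mr^{q-1}}$. The total failure probability is at most $C\sum_rre^{-mr^{q-1}}$, which tends to zero by dominated convergence.
\end{proof}

\section{Stability and two-sided error estimates}\label{sec:stab}

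Let $p(y)=y-\tau f(y)$. We compare \eqref{scheme} with the scheme that is discrete in time only,
\begin{equation}\label{semi}
\bar u^{n+1}=R\,p(\bar u^n).
\end{equation}

\subsection{Upper bounds}

When $m\ll N^q$, the difference $\LN g-g$ is large even for $g=1$. Its accumulated effect on the evolution is nevertheless of order $\eN$.

\begin{lemma}[Consistency]\label{lem:cons}
Let $\beta_N\le1$, $\Lambda\ge1$ and $Q=(1+\tau\Lambda-\tau D)^{-1}$. Let $g^0,\dots,g^{n-1}$ be smooth, with $\|g^k\|+\|Dg^k\|\le B$ and $\|g^k-g^{k-1}\|\le B\tau$. Then
\[
\Big\|\tau\sum_{k=1}^nQ^k(\LN g^{n-k}-g^{n-k})\Big\|\le CB\eN.
\]
\end{lemma}
\begin{proof}
We first replace $\LN$ by the positive operator $\mathcal Mg:=H_{t_*}(g\mu)$. By Lemmas \ref{lem:caps} and \ref{lem:pot}(i), $\|\LN\|+\|\mathcal M\|\le C\eN/t_*$. We use this bound for $t\le2t_*$. For $t>2t_*$ we use \eqref{compare} and the identity $H_t-H_{t+t_*}=(1-H_{t_*})H_{t/2}H_{t/2}$, which give
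\[
\|H_t(\LN-\mathcal M)\|\le C\frac{\eN}{t_*}e^{-t/t_*}+C\frac{t_*}t\Big(1+\eN+\frac{\eN}t\Big).
\]
Since $1/t_*\le N^2$ and $t_*\log(2+N)\le C\beta_N$, we obtain $\int_0^\infty e^{-t}\|H_t(\LN-\mathcal M)\|\dd t\le C\eN$. By \eqref{duhamel}, it suffices to prove the lemma with $\mathcal M$ in place of $\LN$.

For smooth $g$ we have, in the sense of distributions,
\[
g\mu-g=g(1-D)\Phi=\Phi(g-Dg)+2\nu^2\dv(\Phi\nabla g)-D(g\Phi).
\]
Hence $\mathcal Mg^k-g^k=y^k-D\xi^k$, where $\xi^k=H_{t_*}(g^k\Phi)$ and
\[
y^k=(H_{t_*}g^k-g^k)+H_{t_*}\big[\Phi(g^k-Dg^k)\big]+2\nu^2H_{t_*}\dv(\Phi\nabla g^k).
\]
Lemma \ref{lem:pot}(ii), \eqref{smooth} and \eqref{landau} give $\|H_ty^k\|\le CB\eN(1+t^{-1/2})$. By \eqref{duhamel}, the terms $y^k$ contribute at most $CB\eN$.

Lemma \ref{lem:pot}(ii) also gives $\|\xi^k\|\le CB\eN$ and $\|\xi^k-\xi^{k-1}\|\le CB\eN\tau$. From $\tau DQ=(1+\tau\Lambda)Q-1$ and summation by parts,
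\[
\tau\sum_{k=1}^nQ^kD\xi^{n-k}=\tau\Lambda\sum_{k=1}^nQ^k\xi^{n-k}+Q^n\xi^0-\xi^{n-1}+\sum_{k=1}^{n-1}Q^k(\xi^{n-k}-\xi^{n-k-1}).
\]
As $\tau\sum_{k\ge1}\|Q^k\|\le1/\Lambda$, the right side has norm at most $CB\eN$.
\end{proof}

\begin{theorem}[Stability and error bound for arbitrary positive rules]\label{thm:upper}
There are $c_0,C_0>0$, depending only on $d$, with the following property. Let $0<\tau<2$, $u^0\in\PN$, and let $\bar u^0$ be smooth, with
\[
\rho:=\|u^0-\bar u^0\|+(1+\|D\bar u^0\|)\,\eN\le c_0.
\]
\begin{enumerate}
\item[(i)] If $\tau\le\frac12$ and $\|\bar u^0\|\le1+\alpha_0$ with $0\le\alpha_0\le1$, then for all $n\ge0$,
\[
\|u^n\|\le1+(1-2\tau)^n\alpha_0+C_0\rho,\qquad\|u^n-\bar u^n\|\le C_0e^{11n\tau}\rho.
\]
\item[(ii)] If $\|\bar u^0\|\le M\le3$ and $\max_{|y|\le M}|p(y)|\le M-C_0\rho$, then $\sup_n\|u^n\|\le M+C_0\rho$.
\end{enumerate}
\end{theorem}

For $\frac12<\tau<2$ and small $\rho$, part (ii) applies to the bound $M_0$ of \cite[Theorem 3.3]{WY}.

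\begin{proof}
The solution $u^n$ may have a spike at every node, so we cannot rely on its smoothness. Instead we construct a smooth sequence that follows it, using the feedback idea of data assimilation \cite{AOT}.

Fix $\Lambda=200$. Since $\|H_t(1-H_\sigma)\|\le\min\{2,C\sigma/t\}$, we can fix $\sigma=\sigma(d)>0$ with
\begin{equation}\label{sigma}
\Lambda\int_0^\infty e^{-\Lambda t}\|H_t(1-H_\sigma)\|\dd t\le\tfrac14.
\end{equation}
Define $v^0=\bar u^0$ and
\begin{equation}\label{nudge}
(1-\tau D)v^{k+1}=p(v^k)+\tau\Lambda H_\sigma z^{k+1},\qquad z^k:=u^k-v^k.
\end{equation}
The operator $1-\tau D+\tau\Lambda H_\sigma$ has multipliers at least $1$, so each $v^k$ is well defined and smooth. We claim that there is $C_1=C_1(d)$ such that
\begin{equation}\label{claim}
\|v^k\|\le3\text{ and }\|z^k\|\le1\text{ for all }k<n\quad\Longrightarrow\quad\bar z:=\max_{k\le n}\|z^k\|\le C_1\rho.
\end{equation}

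Step 1: Regularity of $v^k$ for $k<n$. Put $A=1+\|Dv^0\|$. We have
\[
v^k=Q^kv^0+\tau\sum_{i=1}^kQ^iy^{k-i},\qquad y^i=\Lambda v^{i+1}-f(v^i)+\Lambda H_\sigma z^{i+1},
\]
and $\|y^i\|\le C$ for $i\le n-2$. By \eqref{smooth}, \eqref{landau} and \eqref{duhamel}, $\nu\|\nabla v^k\|\le C\sqrt A$. It follows that $\nu\|\nabla y^i\|\le C\sqrt A$, and so $\|DH_ty^i\|\le C\sqrt{A/t}$ by \eqref{smooth}. A second use of \eqref{duhamel} gives $\|Dv^k\|\le CA$. Then \eqref{nudge} gives $\|v^k-v^{k-1}\|\le CA\tau$. Thus $g^k=f(v^k)$ satisfies the hypotheses of Lemma \ref{lem:cons} with $B=CA$.

Step 2: The remainder. Subtracting \eqref{nudge} from \eqref{scheme} yields
\[
Q^{-1}z^{k+1}=z^k+\tau\Big[\Lambda(1-H_\sigma)z^{k+1}-\LN\big(f(u^k)-f(v^k)\big)-(\LN g^k-g^k)\Big].
\]
On $[-4,4]$ we have $|f'|\le47$. Iterate the recursion and estimate the three terms by \eqref{sigma}, by \eqref{gamma} and by Lemma \ref{lem:cons}, respectively:
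\[
\bar z\le\|z^0\|+\tfrac14\bar z+47K(\Lambda)\bar z+CA\eN.
\]
For small $c_0$, Lemma \ref{lem:pot}(iii) gives $47K(200)\le\frac14$. This proves \eqref{claim}.

Step 3: Induction. Decrease $c_0$ so that $\Lambda C_1c_0\le1$. Under the hypothesis of \eqref{claim},
\[
\|z^n\|\le C_1\rho\le1,\qquad\|v^n\|\le\|p(v^{n-1})\|+\tau\Lambda C_1\rho.
\]
We conclude with the scalar iteration of \cite{Li}. In case (ii), with $C_0\ge2\Lambda C_1$, the bound $\|v^n\|\le M$ propagates.

In case (i), $p$ maps $[0,1]$ into itself and is concave on $[1,2]$, with $p(1)=1$, $p'(1)=1-2\tau$ and $p(2)\ge-1$. Hence $|p(y)|\le1+(1-2\tau)\alpha$ whenever $|y|\le1+\alpha$ and $0\le\alpha\le1$. So $\|v^n\|\le1+\alpha_n$, where
\[
\alpha_n=(1-2\tau)\alpha_{n-1}+\tau\Lambda C_1\rho\le\min\{1,\ (1-2\tau)^n\alpha_0+\Lambda C_1\rho\}.
\]
In both cases the induction continues for all $n$, and the bounds on $u^n=v^n+z^n$ follow. Finally, $|f'|\le11$ on $[-2,2]$, so in case (i)
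\[
\|v^{n+1}-\bar u^{n+1}\|\le(1+11\tau)\|v^n-\bar u^n\|+\tau\Lambda C_1\rho.
\]
This gives the error bound.
\end{proof}

\subsection{A lower bound}

\begin{theorem}[The discrepancy is seen by one solution]\label{thm:lower}
Let $\beta_N\le1$, $0<\tau\le\frac12$ and $u^0=\bar u^0\equiv\frac12$. Then
\[
E:=\max_{n\tau\le1}\|u^n-\bar u^n\|\ge c\min\{1,\delta_N\}.
\]
\end{theorem}
\begin{proof}
We may assume $E\le1$. Let $n_0=\lfloor1/\tau\rfloor$, so that $\frac12\le n_0\tau\le1$. The $\bar u^n$ are constants that increase within $[\frac12,1]$. Since $-f\ge\frac14$ on $[\frac12,\frac34]$, we have $\bar u^{n_0}-\bar u^0\ge\frac18$.

Put $y^n=-\tau\sum_{k=1}^nf(\bar u^{n-k})R^k(\LN1-1)$. Then
\[
u^n-\bar u^n=y^n-\tau\sum_{k=1}^nR^k\LN\big(f(u^{n-k})-f(\bar u^{n-k})\big).
\]
By \eqref{gamma} with $s=1$ and Lemma \ref{lem:pot}(iii), $\|y^n\|\le(1+44K(1))E\le C(1+\delta_N)E$ for $n\le n_0$. On the other hand,
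\[
y^{n+1}-y^n-\tau Dy^{n+1}=(\bar u^{n+1}-\bar u^n)(\LN1-1).
\]
Sum over $n<n_0$ and apply $(1-D)^{-1}$. As $\|D(1-D)^{-1}\|\le2$, we obtain $\delta_N/8\le3\max_{n\le n_0}\|y^n\|\le C(1+\delta_N)E$.
\end{proof}

\subsection{Energy and the pure phases}

Define
\[
\mathcal E_m(u):=\frac{\nu^2}2\|\nabla u\|_{L^2}^2+\sum_{j=1}^mw_jF(u(x_j)),\qquad
\Theta(\Lambda):=\max_{0\ne\chi\in\PN}\frac{\int\chi^2\dd\mu}{\Lambda\|\chi\|_{L^2}^2+\nu^2\|\nabla\chi\|_{L^2}^2}.
\]
For rules exact to degree $2N$, $\mathcal E_m$ is the discrete energy of \cite{WY}. The pure phases $u=\pm1$ are fixed points of \eqref{scheme}. We call them \emph{linearly stable} if the linearized step has spectral radius at most one on $\PN$.

\begin{lemma}\label{lem:energy}
For every rule, $\Theta(\Lambda)\le K(\Lambda)$, and the following hold.
\begin{enumerate}
\item[(i)] Let $M\ge1$. If $|u^n|,|u^{n+1}|\le M$ at the nodes and $(3M^2-1)\Theta(2/\tau)\le1$, then $\mathcal E_m(u^{n+1})\le\mathcal E_m(u^n)$.
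\item[(ii)] The pure phases are linearly stable if and only if $\Theta(2/\tau)\le\frac12$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{adjoint}, $\Theta(\Lambda)$ is the largest eigenvalue of $(\Lambda-D)^{-1}\LN$ on $\PN$. The uniform norm of this operator is at most $K(\Lambda)$.

For (i), test \eqref{scheme} with $\chi=u^{n+1}-u^n$. By \eqref{adjoint} and Taylor's formula,
\[
\mathcal E_m(u^{n+1})-\mathcal E_m(u^n)\le-\frac1\tau\|\chi\|_{L^2}^2-\frac{\nu^2}2\|\nabla\chi\|_{L^2}^2+\frac{3M^2-1}2\int\chi^2\dd\mu\le0.
\]

For (ii), the linearized step is $\chi\mapsto R(\chi-2\tau\LN\chi)$. Its eigenvalues are the stationary values of
\[
\frac{\|\chi\|_{L^2}^2-2\tau\int\chi^2\dd\mu}{\|\chi\|_{L^2}^2+\tau\nu^2\|\nabla\chi\|_{L^2}^2}.
\]
This quotient never exceeds $1$. It is always at least $-1$ exactly when $\Theta(2/\tau)\le\frac12$.
\end{proof}

By Lemma \ref{lem:pot}(iii), $\mathcal E_m$ therefore decays at every step in Theorem \ref{thm:upper}(i) when $\alpha_0=0$ and $\rho$ is small.

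\section{Convergence and the number of nodes}\label{sec:count}

\subsection{A characterization of convergent rules}

Fix $\nu$, a rule $\mu_N$ with $m=m_N$ nodes for each $N$, and any time steps $\tau=\tau_N\in(0,\frac12]$. We say that the scheme \emph{converges} if
\[
\max_{n\tau\le T}\|u^n-\bar u^n\|\to0\qquad(N\to\infty)
\]
for every $T>0$, every continuous $\bar u^0=u_0$ with $\|u_0\|\le1$, and all starting values $u^0\in\PN$ that tend to $u_0$ uniformly. If $\tau_N\to0$, this amounts to uniform convergence to the solution of \eqref{AC}, by the classical convergence of \eqref{semi}.

Set
\[
I_N(s):=\sup_x\int_{1/N}^s\frac{\mu_N(B(x,r))}{r^{d-2}}\dd r.
\]
Substitute $r=\nu\sqrt t$, use the lower bound in \eqref{gauss}, and apply Lemma \ref{lem:pot}(iii) with $\Lambda=\nu^2/s^2$. If $\beta_N\le1$, this gives
\begin{equation}\label{Ibound}
I_N(s)\le C\nu^2\Big\|\int_{t_*}^{s^2/\nu^2}H_t\mu_N\dd t\Big\|\le C(s^2+\nu^2\eN),\qquad1/N\le s\le\nu.
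\end{equation}

\begin{theorem}[Necessary and sufficient conditions]\label{thm:char}
The following are equivalent:
\begin{enumerate}
\item[(a)] the scheme converges;
\item[(b)] $\delta_N\to0$;
\item[(c)] $\int g\dd\mu_N\to\int g\dd\omega$ for every continuous $g$, and
\begin{equation}\label{kato}
\lim_{s\to0}\ \limsup_{N\to\infty}I_N(s)=0.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
In this proof constants may depend on $\nu$. Note that $\beta_N\to0$. Theorem \ref{thm:lower} shows that (a) implies (b).

Assume (b). Apply Theorem \ref{thm:upper}(i) with the smooth datum $H_su_0$, where $s=\sqrt{\eN}$. By \eqref{smooth}, $\rho\to0$. The solutions of \eqref{semi} that start from $H_su_0$ and from $u_0$ differ by at most $e^{11T}\|H_su_0-u_0\|$ for $n\tau\le T$. This proves (a). Next, for a fixed polynomial $\chi$ and large $N$, \eqref{adjoint} gives $|\int\chi\dd(\mu_N-\omega)|\le\delta_N\|(1-D)\chi\|_{L^1}$. Weak convergence follows by positivity and density, and \eqref{kato} follows from \eqref{Ibound}. This proves (c).

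Assume (c), and fix $s\le1$. For $1/N\le r\le s/2$, integration over $[r,2r]$ gives $\mu_N(B(x,r))\le CI_N(s)r^{q-2}$. For $r>s/2$ we have $\mu_N(B(x,r))\le C_sr^q$, since the total masses are bounded. Lemma \ref{lem:gibbs} and \eqref{compare} yield
\[
\delta_N\le\|\Phi_1\|+CI_N(s)+o(1).
\]
Fix $0<t_1\le s^2/(4\nu^2)$. For large $N$ and $\theta\le s/2$, the upper bound in \eqref{gauss} gives
\[
\int_{t_*}^{t_1}h_t(x,y)\dd t\le C\int_{1/N}^{s/2}r^{1-q}e^{-c\theta^2/r^2}\dd r\le C\int_{\max\{\theta,1/N\}}^sr^{1-q}\dd r.
\]
Here the range $r<\theta$, if present, contributes at most $C\theta^{2-q}\le C\int_\theta^{2\theta}r^{1-q}\dd r$. For $\theta>s/2$ the left side is at most $C_st_1$. By Fubini's theorem, $\|\int_{t_*}^{t_1}H_t\mu_N\dd t\|\le CI_N(s)+C_st_1$. For $t\ge t_1$, weak convergence gives $\|H_t\mu_N-1\|\le\|H_{t_1}\mu_N-1\|\to0$. Hence
\[
\limsup_N\delta_N\le C\limsup_NI_N(s)+C_st_1.
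\]
Letting $t_1\to0$ and then $s\to0$ proves (b).
\end{proof}

\begin{remark}
Testing \eqref{MZ} with the polynomial $\chi$ of Lemma \ref{lem:caps} gives $I_N(s)\le C(1+\eta)s^2$. So \eqref{kato} follows from the upper half of \eqref{MZ} with any fixed constant. The lower half, which forces $m\ge\dim\PN$, is not needed.
\end{remark}

\begin{corollary}[The threshold]\label{cor:count}
If the scheme converges, then $m/\dN\to\infty$. Conversely, let $m/\dN\to\infty$. Then the scheme converges for every weakly convergent sequence of rules satisfying \eqref{frostman}, such as separated designs of growing degree. For independent uniform nodes with equal weights, $\delta_N\to0$ in probability.
\end{corollary}
\begin{proof}
Fix $s\le1$. By \eqref{effdim}, $\int_{1/N}^sr^{1-q}\dd r\asymp\nu^2\dN$ for all large $N$, with constants independent of $s$. If (c) holds, some weight is at least $c/m$, so $I_N(s)\ge c\nu^2\dN/m$ for large $N$. Thus \eqref{kato} forces $\dN/m\to0$.

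Conversely, \eqref{frostman} gives $I_N(s)\le CC'(s+\nu^2\dN/m)$ for large $N$, which proves \eqref{kato}. For random nodes, use Lemma \ref{lem:random} and the law of large numbers: every subsequence has a further subsequence along which (c) holds almost surely.
\end{proof}

\subsection{The best accuracy for a given number of nodes}

In the next result the constants again depend only on $d$. Put
\[
\psi:=\frac{\log(2+N^2/m)}{\nu^2m}\quad(d=3),\qquad\psi:=\frac{N^{d-3}}{\nu^2m}\quad(d=4,5).
\]

\begin{theorem}[Optimal discrepancy]\label{thm:rate}
Let $\beta_N\le1$. Every positive rule with $m$ nodes has $\eN\ge c\min\{1,\psi\}$. For every $m\ge m_0(d)$ there is an equal-weight rule with $\eN\le C(\psi+\beta_N)$.
\end{theorem}

By Theorems \ref{thm:upper} and \ref{thm:lower}, the best error achievable with $m$ nodes is therefore of exact order $\psi$ whenever $\beta_N\ll\psi\ll1$.

\begin{proof}
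For the lower bound we may assume $\eN\le\frac14$. Since $\int\phi\dd\omega=\sum_jw_j-|\Sp^{d-1}|$, some weight is at least $c/m$. Take $s=2\nu\sqrt{\eN}\in[2/N,\nu]$ in \eqref{Ibound}:
\[
\frac1m\int_{1/N}^sr^{1-q}\dd r\le C\nu^2\eN.
\]
For $q\ge3$ this is the claim. For $q=2$ it first gives $s\ge cm^{-1/2}$. Together with $Ns\ge2$, this implies $\log(Ns)\ge c\log(2+N^2/m)$, and the claim follows.

For the upper bound take an $L$-design with $L\asymp m^{1/q}$. If $L\ge N$, then $\delta_N=0$, so let $L<N$. Lemma \ref{lem:caps} at degree $L$, where $\delta_L=0$, gives $\mu(B(x,r))\le C(r+1/L)^q$ for all $r$. By Lemma \ref{lem:gibbs} and \eqref{compare}, $\|\phi-\Phi_1\|\le C(\beta_N+\psi)$.

Let $t_1=(\nu L)^{-2}$. The cap bound and \eqref{gauss} give $\|H_t\mu\|\le C(t_1/t)^{q/2}$ for $t\le2t_1$. In particular, $H_{t_1}\mu-1$ is bounded by $C$, and it is orthogonal to $\mathbb P_L$. Jackson's inequality \cite{DX} states that $\inf_{\chi\in\mathbb P_L}\|g-\chi\|_{L^1}\le CL^{-4}\|\Delta^2g\|_{L^1}$. Applying it to $g=h_{t-t_1}(x,\cdot)$ and using \eqref{smooth}, we get $\|H_t\mu-1\|\le C(t_1/t)^2$ for $t\ge2t_1$. Therefore
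\[
\|\Phi_1\|\le C\int_{t_*}^{2t_1}(t_1/t)^{q/2}\dd t+Ct_1\le C\psi.\qedhere
\]
\end{proof}

\section{Refined results at the threshold}\label{sec:crit}

In this section $\nu$ is fixed, and constants may depend on all fixed parameters.

\begin{assumption}\label{ass}
The rules $\mu_N$ satisfy the following:
\begin{enumerate}
\item[(I)] all weights equal $w=|\Sp^{d-1}|/m$, and $\mu_N\to\omega$ weakly;
\item[(II)] there are $a\in(0,2]$ and $A>0$ such that $\mu_N(B(x_j,r)\setminus\{x_j\})\le Ar^{q-2+a}$ for all $N$, $j$ and $r>0$;
\item[(III)] $\dN/m\to\kappa\in(0,\infty)$.
\end{enumerate}
\end{assumption}

Separated nodes satisfy (II) with $a=2$. Random nodes on $\Sp^2$ and $\Sp^3$ satisfy it with $a=\frac13$, with probability tending to one. This follows from Lemma \ref{lem:random}, because a union bound shows that their mutual distances exceed $m^{-2}$ and $m^{-3/4}$, respectively, with probability tending to one.

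For a point $x$, let $\hat x$ be a nearest node, and let $\mu^x$ be $\mu_N$ with the mass at $\hat x$ removed.

\begin{lemma}\label{lem:off}
Under Assumption \ref{ass}, for every $s>0$,
\[
\limsup_N\,\sup_x\int_0^\infty e^{-t/s}\int|h_t^N(x,y)|\dd\mu^x(y)\dd t\le s,\qquad\limsup_NK(1/s)\le s+\kappa.
\]
\end{lemma}
\begin{proof}
If $B(x,r)$ contains a node, then $B(x,r)\subset B(\hat x,2r)$. Hence
\begin{equation}\label{offcaps}
\mu^x(B(x,r))\le Cr^{q-2+a}.
\end{equation}
By \eqref{gauss}, $\sup_xH_t\mu^x(x)\le C(1+t^{-1+a/2})$. This supremum is also at most $\|H_t\mu_N\|$, which tends to $1$ for each $t$. By Fatou's lemma, the first claim holds with $h_t$ in place of $|h_t^N|$.

By Lemma \ref{lem:trunc}, it remains to show that $t_*\int\Gamma_N(x,y)\dd\mu^x(y)\to0$ uniformly in $x$. For large $N$, the node nearest to $-x$ has distance at least $\pi/2$ from $x$. Since $w\le CN^{2-q}$, this node contributes at most $Ct_*wN^{q-1}\le C/N$. After its removal, \eqref{offcaps} holds about both $x$ and $-x$. For any $b>0$ we have $Cr^{q-2+a}\le C_br^q+br^{q-2}$. Lemma \ref{lem:gibbs} thus bounds the rest by $C(C_b\beta_N+b)$, and $b$ is arbitrary.

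For the second claim we add back $\hat x$. Since $|h_t^N(x,\hat x)|\le h_t^N(x,x)$, it contributes at most $m^{-1}\sum_{\ell\le N}Z(d,\ell)/(s^{-1}+\nu^2\lambda_\ell)$, which tends to $\kappa$.
\end{proof}

\subsection{The limit equation}

For $\kappa<1$, the minimizer in \eqref{limit} is the unique solution $V$ of
\begin{equation}\label{UV}
V+\kappa f(V)=U,
\end{equation}
and $F_\kappa'(U)=f(V)$. The potential $F_\kappa$ is again a double well with minima at $\pm1$. However, $F_\kappa''(\pm1)=2/(1+2\kappa)$ and $F_\kappa''(0)=-1/(1-\kappa)$, so it is not a multiple of $F$.

\begin{theorem}[Convergence to a different equation]\label{thm:limit}
Let Assumption \ref{ass} hold with $\kappa<\frac12$, and let $\tau=\tau_N\to0$ at any rate. Let $u^0\in\PN$ tend uniformly to $u_0$, where $\|u_0\|\le1$. Let $U$ solve \eqref{limit} with $U(0)=u_0$, and define $V$ by \eqref{UV}. Then, for $0<s<T$:
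\begin{enumerate}
\item[(i)] $\max_{n\tau\le T}\|u^n-U(n\tau)\|_{L^2}\to0$;
\item[(ii)] $\max_{s\le n\tau\le T}\max_j|u^n(x_j)-V(n\tau,x_j)|\to0$;
\item[(iii)] $\max_{n\tau\le T}\max_j|u^n(x_j)|\le1+o(1)$, and for large $N$ the energy $\mathcal E_m(u^n)$ is nonincreasing on $0\le n\tau\le T$.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose $M>1$ with $L_f:=3M^2-1<1/\kappa$. Let $\hat f$ equal $f$ on $[-M,M]$, extended continuously by constants. It is bounded and $L_f$-Lipschitz. We prove the theorem for the scheme with $\hat f$ in place of $f$. The scheme evaluates its nonlinearity only at the nodes, so the bound in (iii) then shows that the two schemes coincide for $n\tau\le T$ and large $N$.

Step 1: Separating the nearest node. Let $g^n=\hat f(u^n)$ and $R_k^N=\int_0^\infty\gamma_k(t)h_t^N\dd t$. Put
\[
a_k(x):=\tau wR_k^N(x,\hat x),\qquad a_k:=\frac\tau m\sum_{\ell\le N}Z(d,\ell)(1+\tau\nu^2\lambda_\ell)^{-k}.
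\]
Then $|a_k(x)|\le a_k$, and $a_k(x_j)=a_k>0$. Iterating the scheme gives
\begin{equation}\label{split}
u^n(x)+\sum_{k=1}^na_k(x)g^{n-k}(\hat x)=W^n(x):=R^nu^0(x)-\tau\sum_{k=1}^n\int R_k^N(x,y)g^{n-k}(y)\dd\mu^x(y).
\end{equation}
For $\lambda>0$, the sum $\tau\sum_{k=1}^n(1+\tau\lambda)^{-k}$ lies between $(\lambda+1/(n\tau))^{-1}$ and $\lambda^{-1}$. Since $\dN\to\infty$, (III) gives
\begin{equation}\label{mass}
\sum_{k\tau\le s}a_k\to\kappa\qquad\text{for every }s>0.
\end{equation}
Thus each node acts on itself with total strength $\kappa$ and with vanishing delay.

Step 2: The limit of $W^n$. Consider the measures on $[0,T]\times\Sp^{d-1}$ that place $\tau g^n\mu_N$ at time $n\tau$. They are dominated by $\|\hat f\|$ times measures that converge weakly to $\mathrm dt\,\mathrm d\omega$. Along a subsequence they therefore converge weakly to $g\dd t\dd\omega$ with $g$ bounded. For now, define $U$ to be the continuous function
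\[
U(t):=H_tu_0-\int_0^tH_{t-t'}g(t')\dd t'.
\]
We claim that
\begin{equation}\label{Wlimit}
\max_{n\tau\le T}\ \sup_x|W^n(x)-U(n\tau,x)|\to0.
\end{equation}
It suffices to consider sequences with $n\tau\to t$ and $x\to x_\infty$. The term $R^nu^0(x)$ tends to $H_tu_0(x_\infty)$. Fix $s>0$. By \eqref{gamma} and Lemma \ref{lem:off}, the terms of $W^n$ with $k\tau\le s$ contribute at most $(4s+o(1))\|\hat f\|$.

For $s<k\tau\le T$, we have $R_k^N-h_{k\tau}\to0$ uniformly in $k,x,y$. Indeed, for each $\ell$ the difference of the multipliers tends to zero uniformly in $k$. For large $N$ both multipliers are at most $(1+s\nu^2\lambda_\ell/3)^{-3}$, which is summable against $Z(d,\ell)$. In these terms we may also replace $\mu^x$ by $\mu_N$, as $w\to0$. Their sum thus tends to $\int_0^{(t-s)_+}H_{t-t'}g(t')(x_\infty)\dd t'$. Letting $s\to0$ proves \eqref{Wlimit}.

The function $b=\sum_{k\tau\le T}|a_k(\cdot)|$ is bounded by $\kappa+o(1)$. Its terms with $k\tau>s$ add up to at most $C_sw$. For the others, use $|a_k(x)|\le\tau w\sum_j|R_k^N(x,x_j)|$, together with \eqref{gamma} and Lemmas \ref{lem:trunc} and \ref{lem:gibbs} for $\mu'=\omega$. This bounds the integral of their sum by $C(s+\beta_N)$. So $b\to0$ in $L^1$, and hence in $L^2$. By \eqref{split} and \eqref{Wlimit}, (i) holds for this $U$.

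Step 3: The nodal values. Let $J$ be the inverse of $y\mapsto y+\kappa\hat f(y)$. It is increasing and Lipschitz, and $J(\pm1)=\pm1$. Put $V=J(U)$, and let $\zeta(s)$ be the upper limit of the quantity in (ii). By \eqref{split}, $\bar\zeta:=\sup_{0<s<T}\zeta(s)$ is finite. For $0<s'<s\le n\tau\le T$, equations \eqref{split}--\eqref{Wlimit} give
\[
u^n(x_j)-V(n\tau,x_j)=-\sum_{k\tau\le s'}a_k\Big[\hat f(u^{n-k}(x_j))-\hat f(V(n\tau,x_j))\Big]+o(1),
\]
uniformly in $n$ and $j$. Therefore
\[
\zeta(s)\le\kappa L_f\Big(\bar\zeta+\sup_{|t-t'|\le s'}\|V(t)-V(t')\|\Big).
\]
Letting $s'\to0$ gives $\bar\zeta\le\kappa L_f\bar\zeta$, so $\bar\zeta=0$. This proves (ii) and shows that $g=\hat f(V)$.

Thus $U$ is the unique mild solution of $U_t=DU-\hat f(J(U))$ with $U(0)=u_0$. The nonlinearity is Lipschitz and vanishes at $\pm1$. The comparison principle gives $|U|\le1$, and hence $|V|\le1$. So $U$ solves \eqref{limit}. By uniqueness, the whole sequence converges.

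Step 4: The initial layer and the energy. By (ii), the bound in (iii) holds for $n\tau\ge s$. To treat $n\tau\le s$, fix $j$ and let $\xi=u_0(x_j)$; by symmetry assume $\xi\ge0$. Define
\[
y^n=\xi-\sum_{k=1}^na_k\hat f(y^{n-k}).
\]
On $[\xi,1]$ we have $0\le-f\le2(1-\xi)$, and $2\sum_{k\tau\le s}a_k\le1$ for large $N$. By induction, $y^n\in[\xi,1]$. Comparison with \eqref{split} gives
\[
\max_{n\tau\le s}|u^n(x_j)-y^n|\le(1-\kappa L_f)^{-1}\sup_{t\le s}\|U(t)-u_0\|+o(1),
\]
uniformly in $j$. Since $s$ is arbitrary, the bound in (iii) follows.

Finally, Lemmas \ref{lem:energy} and \ref{lem:off} give $\Theta(2/\tau)\le K(1/s)\le\kappa+s+o(1)$ for each $s>0$ and large $N$. So $L_f\Theta(2/\tau)\le1$ for large $N$, and Lemma \ref{lem:energy}(i) gives the decay of $\mathcal E_m$.
\end{proof}

\subsection{The least number of nodes for stable pure phases}

The value $\kappa=\frac12$ marks a real instability. The number $\Theta(\Lambda)$ is the largest eigenvalue of the $m\times m$ matrix
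\begin{equation}\label{matrix}
\Big(\sqrt{w_iw_j}\int_0^\infty e^{-\Lambda t}h_t^N(x_i,x_j)\dd t\Big)_{i,j},
\end{equation}
which has the same nonzero eigenvalues as $(\Lambda-D)^{-1}\LN$ on $\PN$. If $\sum_jw_j=|\Sp^{d-1}|$ and $\Lambda$ is fixed, its trace is $(1+o(1))\dN$. So if $\dN/m\to\kappa>\frac12$, then for every fixed $\tau$ the pure phases are eventually unstable, however the nodes and weights are chosen. On $\Sp^2$ we can find the exact constant for each $\tau$.

\begin{theorem}[Sharp constant on $\Sp^2$]\label{thm:constant}
Let $d=3$ and fix $0<\tau<1$. Let $m_*(N)$ be the least number of nodes of a positive rule with $\sum_jw_j=4\pi$ for which the pure phases are linearly stable. Then
\[
m_*(N)\sim\frac{4\log N}{(1-\tau)\nu^2}\qquad(N\to\infty).
\]
\end{theorem}
\begin{proof}
Let $0<\kappa<(1-\tau)/2$, and take separated designs of growing degree with $m=\lceil\dN/\kappa\rceil$ nodes. Lemma \ref{lem:off} gives $\Theta(2/\tau)\le\tau/2+\kappa+o(1)$, which is eventually less than $\frac12$. By Lemma \ref{lem:energy}(ii) and \eqref{effdim}, this proves the upper bound.

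For the lower bound, consider any rule with total weight $4\pi$ and stable pure phases. Testing \eqref{matrix} with the vector $(\sqrt{w_j})_j$ gives
\[
\frac12\ge\Theta(2/\tau)\ge\int_0^\infty e^{-2t/\tau}S(t)\dd t,\qquad S(t):=\frac1{4\pi}\sum_{i,j}w_iw_jh_t^N(x_i,x_j).
\]
Each degree contributes nonnegatively to $S(t)$, and degree zero contributes $1$. So $S(t)\ge1$.

For $t\ge t_1:=2t_*\log N$, Lemma \ref{lem:trunc} and $\Gamma_N\le2N^2$ give $|h_t^N-h_t|\le C$. Since $h_t>0$ and $\sum_jw_j^2\ge(4\pi)^2/m$, we also have $S(t)\ge4\pi h_t(x,x)/m-C$ for these $t$.

Fix $s>0$. Use the second bound on $[t_1,s]$ and the first elsewhere. As $4\pi h_t(x,x)\sim1/(\nu^2t)$ for $t\to0$, we obtain
\[
\frac12\ge e^{-2s/\tau}\Big(\frac\tau2+(1+o(1))\frac{2\log N}{\nu^2m}\Big)-Cs.
\]
Take $m=m_*(N)$, let $N\to\infty$ and then $s\to0$. This gives $\limsup_N2\log N/(\nu^2m_*(N))\le(1-\tau)/2$.
\end{proof}

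\section{Conclusions and discussions}\label{sec:end}

The number of nodes required by the evolution \eqref{scheme} is set by the effective dimension $\dN$, which on $\Sp^2$ grows only logarithmically with the degree. Above this scale, well-distributed nodes give the Allen--Cahn dynamics. At this scale, the action of each node on itself changes the double well, and neither the nodal maximum bound nor the decay of the energy reveals the change. The discrepancy $\delta_N$ does reveal it, and it can be evaluated before the simulation starts. Table \ref{tab} locates the results.

\begin{table}[htbp]
\centering\small
\caption{The regimes of the scheme}\label{tab}
\begin{tabular}{|c|c|c|}
\hline
$\kappa=\lim\dN/m$&Behavior&Result\\\hline
$\kappa=0$&convergence, exactly under condition (c)&Theorem \ref{thm:char}\\\hline
$\kappa>0$&no positive rules give uniform convergence&Corollary \ref{cor:count}\\\hline
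$0<\kappa<1/2$, $\tau\to0$&limit \eqref{limit} under Assumption \ref{ass}&Theorem \ref{thm:limit}\\\hline
$\tau+2\kappa>1$ on $\Sp^2$&unstable pure phases whenever $\sum_jw_j=4\pi$&Theorem \ref{thm:constant}\\\hline
\end{tabular}
\end{table}

Two cases are not covered. First, our proofs need $d\le5$. In these dimensions the two derivatives gained from diffusion outweigh the growth $N^{(d-2)/2}$ of the Lebesgue constant of the sharp cutoff. We make no claim for $d\ge6$. Second, we have not identified a limit of the nonlinear dynamics for $\kappa\ge\frac12$. The instability above makes it natural to study that range with an implicit reaction term, in particular for $\kappa>1$, where \eqref{UV} no longer determines $V$ uniquely.

\end{document}
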